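# A CHERNOFF-TYPE BOUND FOR ARBITRARY LINEAR COMBINATIONS OF ORDER STATISTICS

Claude

*Autonomous unpublished manuscript*

Let $T_n=\sum_i h_i(X_{n,i})$ be a sum of arbitrary Borel functions of the order statistics of an i.i.d. sample from an arbitrary distribution. We prove that $T_n$ falls in $[x+\varepsilon,x+R]$ with probability at most $\sqrt n\log_2(2R/\varepsilon)\,e^{-\tilde I_n(x)}$, where $\tilde I_n(x)$ is the least logarithmic spacing cost of a configuration on which the statistic reaches $x$. No smoothness, sign, convexity or moment condition is needed. A second form of the bound is suited to unbounded observations. For linear combinations whose coefficients have bounded partial sums, and for any fixed parent distribution with all moments finite, we prove the matching lower bound at speed $n$. The upper bounds come from a sharp inequality for iterated integrals.

*Keywords:* linear combinations of order statistics, Chernoff bound, large deviation, spacings, entropy, Gini mean difference

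*Classification:* 62G30, 60F10, 60E15

## 1. INTRODUCTION

Let $X_{n,1}\le\dots\le X_{n,n}$ be the order statistics of $n$ independent observations with distribution function $F$, and let $Q=F^{-1}$ be the left-continuous quantile function. We study
$$T_n=\sum_{i=1}^n h_i(X_{n,i}),\tag{1.1}$$
where the $h_i$ are real Borel functions that may depend on $n$. The choice $h_i(x)=c_{n,i}x$ gives the L-statistics. For a sample mean, Chernoff's inequality bounds the tail for every $n$ and every $F$, with the correct exponent. We look for such an inequality for (1.1).

Earlier results are of several kinds. *Logarithmic asymptotics:* Groeneboom, Oosterhoff and Ruymgaart [12], Groeneboom and Shorack [13] and Boistard [3] found large deviation rates for coefficients generated by a score function, under conditions on the score and on $F$. Gao and Zhao [9] obtained moderate deviations by a delta method. *Relative error of the normal approximation:* see Vandemaele and Veraverbeke [16], Bentkus and Zitikis [2] and Gribkova [11]. *Inequalities for fixed $n$:* the Kullback–Leibler exponent gives a valid bound for convex sets of distributions (Csiszár [8]). It does so for all sets when the sample space is finite, with a polynomial factor whose degree grows with the number of points (Hoeffding [14]). Borisov and Baklanov [4] proved exponential inequalities for (1.1) under regularity conditions on the $h_i$, and Belomestny et al. [1] proved Gaussian bounds for Dirichlet weighted sums. *Arbitrary coefficients:* Miao and Ma [15] obtained moderate and large deviations without a score function, under conditions on the partial sums $B_{n,k}=\sum_{i\ge k}c_{n,i}$. Their general theorems require a uniform parent, for which a tail event is a half-space in the spacings.

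The present paper starts from [15] and removes the uniformity assumption. Let $\Delta_n=\{u:0<u_1<\dots<u_n<1\}$. Put $u_0=0$, $u_{n+1}=1$, $s_k=u_k-u_{k-1}$, and
$$t_n(u)=\sum_{i=1}^nh_i(Q(u_i)),\qquad H_n(u)=-\sum_{k=1}^{n+1}\log\big((n+1)s_k\big)\ge0,$$
$$I_n(x)=\inf\{H_n(u):u\in\Delta_n,\ t_n(u)\ge x\}.\tag{1.2}$$
Define $\tilde H_n$ and $\tilde I_n$ in the same way, after adding $1/(n+1)$ to $s_1$ and to $s_{n+1}$ in the formula for $H_n$. We prove that, for all $n$, $F$, $h_i$, $x$ and $0<\varepsilon\le R$,
$$\mathbb P(x+\varepsilon\le T_n\le x+R)\le\sqrt n\,\log_2(2R/\varepsilon)\,e^{-\tilde I_n(x)}.\tag{1.3}$$
The restriction to a window is mild, since the factor remains polynomial even for $R/\varepsilon=e^{n^2}$. A companion inequality has the exponent $I_n-17\sqrt{I_n}$. For L-statistics with bounded $B_{n,k}$ and a fixed $F$ with all moments finite, we show that $I_n$ gives the exact large deviation rate. Here $F$ may have atoms, gaps and a singular part, and the coefficients may change sign at every index.

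Nothing like (1.3) holds for general events. At the uniform order statistics, $H_n/n$ converges in probability to Euler's constant. Hence the event $\{H_n\ge n/2\}$ has probability tending to one, although its cost is $n/2$. We therefore have to use the additive form of (1.1). The proof replaces the conditioned sample by a random configuration with more regular spacings, while preserving the joint law of each order statistic and the running sum.

Section 2 contains the lemmas, Section 3 the main theorems, and Section 4 two applications.

## 2. SOME KNOWN RESULTS AND LEMMAS

The vector $U=(U_{n,1},\dots,U_{n,n})$ of uniform order statistics has density $n!$ on $\Delta_n$, and $T_n\overset d=t_n(U)$. We use Stirling's bounds
$$m^me^{-m}\le m!\le e\,m^{m+1/2}e^{-m},\qquad m\ge1.\tag{2.1}$$

For a random vector $Z$ with density $g$, let $\mathcal E(Z)=-\mathbb E\log g(Z)$ be its differential entropy. It is finite if $g$ is bounded and has bounded support. We use the chain rule, the concavity of entropy, and the fact that conditioning reduces it. We also use Gibbs' inequality: $\mathcal E(Z)\le-\mathbb E\log k(Z)$ whenever $k\ge0$ and $\int k\le1$. See [7].

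In the next two lemmas, $(Z,Z')$ has a bounded density with bounded support in $\mathbb R^2$, and $Z<Z'$ almost surely. We write $G_0$ and $G_1$ for the distribution functions of $Z$ and $Z'$, and put
$$V(t)=G_0(t)-G_1(t)=\mathbb P(Z\le t<Z').$$
The first lemma is the bivariate case of the maximum entropy bound of Butucea, Delmas, Dutfoy and Fischer [5]. We include a proof.

**Lemma 2.1.** The integrals $\int\log V\,dG_0$ and $\int\log V\,dG_1$ have a common finite value $L$, and
$$\mathcal E(Z'\mid Z)\le1+\mathcal E(Z')+L.$$

*Proof.* Let $\delta>0$ and $\lambda=G_1'/(V+\delta)$. For each $z$, the function $z'\mapsto\lambda(z')\exp(-\int_z^{z'}\lambda)$ has integral at most one over $(z,\infty)$. Gibbs' inequality gives
$$\mathcal E(Z'\mid Z)\le-\mathbb E\log\lambda(Z')+\int\lambda V\,dt\le\mathcal E(Z')+\int\log(V+\delta)\,dG_1+1.$$
Since $V$ is Lipschitz with compact support,
$$\int\log(V+\delta)\,(dG_0-dG_1)=\int\log(V+\delta)\,V'\,dt=0.$$
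Let $\delta\downarrow0$ and use monotone convergence. The limit $L$ is finite because the entropies are finite. □

The next lemma is the key step. It was suggested by the comparison between entropic and quadratic transport costs for the heat kernel in Chen, Georgiou and Pavon [6] and Gentil, Léonard and Ripani [10], where half the difference of the marginal entropies also appears.

**Lemma 2.2.** Let $\tau=G_1^{-1}\circ G_0$. Then $\tau(Z)\overset d=Z'$, $\tau(Z)>Z$ almost surely, and
$$\mathcal E(Z'\mid Z)\le1+\tfrac12\big(\mathcal E(Z')-\mathcal E(Z)\big)+\mathbb E\log(\tau(Z)-Z).\tag{2.2}$$

*Proof.* The first assertion holds because $G_0$ is continuous.

Let $\Theta$ be uniform on $(0,1)$. Given $\Theta=\theta$, let $\zeta$ have the distribution function $\theta G_0+(1-\theta)G_1=G_1+\theta V$. By concavity of entropy,
$$\mathcal E(\zeta,\Theta)\ge\tfrac12\big(\mathcal E(Z)+\mathcal E(Z')\big).$$
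By Lemma 2.1, $\mathbb E\log V(\zeta)=L$ is finite, so $V(\zeta)>0$ almost surely.

The variable $W=G_1(\zeta)+\Theta V(\zeta)$ is uniform on $(0,1)$, because it is so given $\Theta$. Given $\zeta$, it is an affine function of $\Theta$ with slope $V(\zeta)$. Therefore
$$\mathcal E(\zeta\mid W)=\mathcal E(\zeta,W)=\mathcal E(\zeta,\Theta)+L.$$
On the other hand, $G_1(\zeta)<W<G_0(\zeta)$, so $\zeta\in[G_0^{-1}(W),G_1^{-1}(W)]$. A density on an interval has entropy at most the logarithm of its length. Thus this interval has positive length almost surely, and
$$L+\tfrac12\big(\mathcal E(Z)+\mathcal E(Z')\big)\le\int_0^1\log\big(G_1^{-1}(v)-G_0^{-1}(v)\big)\,dv=\mathbb E\log(\tau(Z)-Z).$$
Together with Lemma 2.1, this proves (2.2). □

The last lemma controls the extreme ranks.

**Lemma 2.3.** For $u\in\Delta_n$, let $D(u)=\prod_{j=1}^n\big(1+\log(u_{j+1}/u_j)\big)$. For every $\gamma>0$,
$$\log D(u)\le2\log(n+1)+\frac2\gamma+\gamma\big(H_n(u)+1+\log(n+1)\big).$$

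*Proof.* Put $a_j=j\log(u_{j+1}/u_j)$ and $\varphi_j=a_j-1-\log a_j\ge0$. Then
$$\prod_{k=1}^{n+1}s_k=\prod_{j=1}^ne^{-a_j}\big(1-e^{-a_j/j}\big)\le\frac1{n!}\exp\Big(-n-\sum_j\varphi_j\Big).$$
By (2.1), $\sum_j\varphi_j\le H_n(u)+1+\log(n+1)$. Since $a_j\le2+2\varphi_j$,
$$1+\frac{a_j}j\le\Big(1+\frac2j\Big)\Big(1+\frac{2\varphi_j}j\Big)\le\Big(1+\frac2j\Big)\max\Big\{1,\frac2{\gamma j}\Big\}e^{\gamma\varphi_j}.$$
Multiply over $j$, and use $\prod_{j\le n}(1+2/j)\le(n+1)^2$ and $\prod_j\max\{1,a/j\}\le e^a$. □

## 3. CHERNOFF BOUNDS AND LARGE DEVIATIONS FOR GENERAL DISTRIBUTIONS

We begin with an inequality for iterated integrals. For $A\subset\mathbb R^d$, let $|A|$ be its Lebesgue measure and $A^\varepsilon=A+(-\varepsilon,\varepsilon)^d$.

**Theorem 3.1.** Let $\mathcal J$ be an open interval, and let $p,q$ be positive probability densities on $\mathcal J$. Let $f_i:\mathcal J\to[0,\infty)$ and $g_i:\mathcal J\to\mathbb R^d$, $1\le i\le n$, be Borel functions. On $\Omega=\{z\in\mathcal J^n:z_1<\dots<z_n\}$ define
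$$S(z)=\sum_{i=1}^ng_i(z_i),\qquad w(z)=\frac{\prod_{i=1}^nf_i(z_i)\prod_{k=2}^n(z_k-z_{k-1})}{\sqrt{p(z_1)q(z_n)}}.$$
Then, for every bounded Borel set $A\subset\mathbb R^d$ and every $\varepsilon>0$,
$$\int_{\Omega\cap\{S\in A\}}\prod_{i=1}^nf_i(z_i)\,dz\le e^{n-1}\Big(\frac{|A^{\varepsilon/2}|}{\varepsilon^d}\Big)^{1/2}\sup_{\Omega\cap\{S\in A^\varepsilon\}}w,\tag{3.1}$$
where $\sup\emptyset=0$. For every $n\ge2$ the constant $e^{n-1}$ is best possible.

*Proof.* By monotone convergence, we may assume that $z$, $g_i(z)$, $\log f_i(z)$, $\log p(z)$ and $\log q(z)$ are bounded on $\{f_i>0\}$ for each $i$. We may also assume that the left side $\Lambda$ of (3.1) is positive. Let $Z=(Z_1,\dots,Z_n)$ have density $\Lambda^{-1}\prod f_i(z_i)$ on $\Omega\cap\{S\in A\}$. Then
$$\log\Lambda=\mathcal E(Z)+\sum_i\mathbb E\log f_i(Z_i).\tag{3.2}$$

Let $Y_0$ be uniform on $(-\varepsilon/2,\varepsilon/2)^d$ and independent of $Z$. Put
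$$Y_k=Y_{k-1}+g_k(Z_k),\qquad e_k=\mathcal E(Z_k,Y_k).$$
Each vector $(Z,Y_k)$ has a bounded density with bounded support, so all entropies below are finite. The bijection $(z,y)\mapsto(z,y+g_k(z))$ preserves Lebesgue measure. Hence
$$e_k=\mathcal E(Z_k,Y_{k-1}).\tag{3.3}$$
The chain rule and the fact that conditioning reduces entropy give
$$\mathcal E(Z)+d\log\varepsilon=\mathcal E(Z,Y_0)\le e_1+\sum_{k=2}^n\mathcal E(Z_k\mid Z_{k-1},Y_{k-1}).\tag{3.4}$$

Apply Lemma 2.2 to the law of $(Z_{k-1},Z_k)$ given $Y_{k-1}=y$, and call the resulting map $\tau_k(\cdot,y)$. It is built from conditional distribution functions, so it is jointly measurable. By (3.3),
$$\mathcal E(Z_k\mid Y_{k-1})-\mathcal E(Z_{k-1}\mid Y_{k-1})=e_k-e_{k-1}.$$
Averaging (2.2) over $y$ therefore gives
$$\mathcal E(Z_k\mid Z_{k-1},Y_{k-1})\le1+\tfrac12(e_k-e_{k-1})+\mathbb E\log\big(\tau_k(Z_{k-1},Y_{k-1})-Z_{k-1}\big).\tag{3.5}$$

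Now define a new configuration by $(Z_1^*,Y_1^*)=(Z_1,Y_1)$ and
$$Z_k^*=\tau_k(Z_{k-1}^*,Y_{k-1}^*),\qquad Y_k^*=Y_{k-1}^*+g_k(Z_k^*).$$
If $(Z_{k-1}^*,Y_{k-1}^*)\overset d=(Z_{k-1},Y_{k-1})$, then $(Z_k^*,Y_{k-1}^*)\overset d=(Z_k,Y_{k-1})$ by Lemma 2.2. By induction,
$$(Z_k^*,Y_k^*)\overset d=(Z_k,Y_k),\qquad1\le k\le n.\tag{3.6}$$
It follows that $Z^*\in\Omega$ and $Y_n^*\in A^{\varepsilon/2}$ almost surely. Thus
$$S(Z^*)=Y_n^*-Y_0\in A^\varepsilon\quad\text{almost surely}.\tag{3.7}$$

By (3.6), the last term of (3.5) equals $\mathbb E\log(Z_k^*-Z_{k-1}^*)$. When we insert (3.5) in (3.4), the entropies telescope:
$$\mathcal E(Z)+d\log\varepsilon\le n-1+\tfrac12(e_1+e_n)+\sum_{k=2}^n\mathbb E\log(Z_k^*-Z_{k-1}^*).$$
By (3.3) and Gibbs' inequality,
$$e_1\le-\mathbb E\log p(Z_1)+d\log\varepsilon,\qquad e_n\le-\mathbb E\log q(Z_n)+\log|A^{\varepsilon/2}|.$$
Combining these bounds with (3.2) and (3.6), we obtain
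$$\log\Lambda\le n-1+\tfrac12\log\big(|A^{\varepsilon/2}|/\varepsilon^d\big)+\mathbb E\log w(Z^*).$$
In view of (3.7), this proves (3.1).

For sharpness, take $\mathcal J=\mathbb R$, $g_i=0$ and $A=\{0\}$, and let $p=q$ be the $N(0,\sigma^2)$ density. Take $f_1(z)=e^z\sqrt{p(z)}$, $f_n(z)=e^{-z}\sqrt{p(z)}$ and $f_i=1$ otherwise. Then $\sup w=e^{-(n-1)}$. The integral equals $\mathbb E\exp(-\Gamma^2/(8\sigma^2))$, where $\Gamma$ is a sum of $n-1$ independent standard exponential variables. It tends to one as $\sigma\to\infty$. □

The following theorem is our main result.

**Theorem 3.2.** Let $n\ge1$, let $F$ be any distribution function, and let $T_n$ be given by (1.1). For all $x\in\mathbb R$ and $0<\varepsilon\le R$,
$$\mathbb P(x+\varepsilon\le T_n\le x+R)\le\sqrt n\,\log_2\Big(\frac{2R}\varepsilon\Big)\exp\big(-\tilde I_n(x)\big),\tag{3.8}$$
$$\mathbb P(x+\varepsilon\le T_n\le x+R)\le8(n+1)^{13}\log_2\Big(\frac{2R}\varepsilon\Big)\exp\Big(-I_n(x)+17\sqrt{I_n(x)}\Big).\tag{3.9}$$
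The right sides are read as zero when the set in (1.2) is empty. Moreover,
$$\mathbb Ee^{T_n}\le\sqrt n\,\sup_{u\in\Delta_n}\exp\big(t_n(u)-\tilde H_n(u)\big).\tag{3.10}$$

*Proof.* Cover $[x+\varepsilon,x+R]$ by at most $\log_2(2R/\varepsilon)$ intervals $A_j=[x+\varepsilon_j,x+2\varepsilon_j]$, where $\varepsilon_j=2^j\varepsilon$ and $j\ge0$. We have $|A_j^{\varepsilon_j/2}|=2\varepsilon_j$ and $A_j^{\varepsilon_j}\subset(x,\infty)$. Suppose that all $f_i$ equal one probability density, and that $S$, evaluated at the order statistics from this density, has the law of $T_n$. Then (3.1) gives
$$\mathbb P(x+\varepsilon\le T_n\le x+R)\le\sqrt2\,\log_2(2R/\varepsilon)\sup_{S>x}\ n!\,e^{n-1}w.\tag{3.11}$$

First take $\mathcal J=(0,1)$, $f_i=1$, $g_i=h_i\circ Q$ and
$$p(v)=q(1-v)=(n+2)\big(1+(n+1)v\big)^{-2}.$$
By (2.1),
$$n!\,e^{n-1}w(u)=\frac{n!\,e^{n-1}}{(n+2)(n+1)^{n-1}}\,e^{-\tilde H_n(u)}\le\frac{\sqrt n}2\,e^{-\tilde H_n(u)}.$$
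This proves (3.8). The same calculation in (3.1), with $f_i=\exp(h_i\circ Q)$, $g_i=0$ and $A=\{0\}$, proves (3.10).

Next take $\mathcal J=\mathbb R$ and write $z=\log(v/(1-v))$. Let $f_i(z)=v(1-v)$ be the logistic density, let $g_i(z)=h_i(Q(v))$, and let $p(z)=q(z)=\frac12(1+|z|)^{-2}$. Suppose that $z\in\Omega$ corresponds to $u\in\Delta_n$, and put $\delta_k=z_k-z_{k-1}$. Then $1-e^{-\delta_k}=s_k/(u_k(1-u_{k-1}))$, so
$$\prod_{i=1}^nu_i(1-u_i)\prod_{k=2}^n\big(1-e^{-\delta_k}\big)=\prod_{k=1}^{n+1}s_k.$$
Since $\delta\le(1+\delta)(1-e^{-\delta})$ and $n!\,e^{n-1}\le(n+1)^{n+1}$, we get
$$n!\,e^{n-1}w(z)\le2e^{-H_n(u)}(1+|z_1|)(1+|z_n|)\prod_{k=2}^n(1+\delta_k).$$

Let $\bar u_i=1-u_{n+1-i}$, so that $H_n(\bar u)=H_n(u)$. We have
$$\delta_k=\log\frac{u_k}{u_{k-1}}+\log\frac{1-u_{k-1}}{1-u_k},\qquad|z_i|\le\log\frac1{u_1}+\log\frac1{1-u_n}.$$
Hence each of $1+|z_1|$, $1+|z_n|$ and $\prod(1+\delta_k)$ is at most $D(u)D(\bar u)$. For $0<\gamma\le1/6$, Lemma 2.3 yields
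$$n!\,e^{n-1}w(z)\le2e(n+1)^{13}\exp\big(-(1-6\gamma)H_n(u)+12/\gamma\big).$$
If $72\le I_n(x)<\infty$, take $\gamma=\sqrt{2/I_n(x)}$ and use (3.11). If $I_n(x)<72$, the right side of (3.9) exceeds one. If $I_n(x)=\infty$, the supremum in (3.11) is zero. □

The cost $\tilde H_n$ does not penalize a very small end spacing. Thus (3.8) is intended for bounded or trimmed statistics, and (3.9) for unbounded ones. If $\log(R/\varepsilon)$ grows at most polynomially in $n$, the right side of (3.9) is $\exp(-(1+o(1))I_n)$ as soon as $I_n/\log n\to\infty$. So the bound also covers moderate deviations.

There is no matching lower bound for arbitrary $h_i$, since changing them on a null set can change $I_n$. For L-statistics at speed $n$, however, the exponent is exact.

**Theorem 3.3.** Let $F$ be fixed, and let $T_n=\sum_ic_{n,i}X_{n,i}$, where $\sup_{n,k}|B_{n,k}|<\infty$. Let $\{x_n\}$ be any real sequence and let $\varepsilon>0$.

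(1) If $\mathbb E|X_1|^r<\infty$ for some $r>0$, then
$$\limsup_{n\to\infty}\frac1n\log\mathbb P(T_n\ge x_n)\le-\liminf_{n\to\infty}\frac{I_n(x_n-\varepsilon)}n.$$

(2) If $\mathbb E|X_1|^r<\infty$ for every $r>0$, then
$$\liminf_{n\to\infty}\frac1n\log\mathbb P(T_n\ge x_n)\ge-\limsup_{n\to\infty}\frac{I_n(x_n+\varepsilon)}n.$$

Both statements also hold along subsequences. In particular, if all moments are finite and $I_n/n$ converges near $x$ to a function $I$ that is continuous at $x$, then $n^{-1}\log\mathbb P(T_n\ge x)\to-I(x)$.

*Proof.* By scaling, assume $|B_{n,k}|\le1$, and put $B_{n,n+1}=0$.

(1) Let $R_n=e^{n^2}$. Since $|T_n|\le2n\max_i|X_i|$, Markov's inequality gives $n^{-1}\log\mathbb P(|T_n|>R_n)\to-\infty$. Apply (3.9) with $x=\max\{x_n,-R_n\}-\varepsilon$ and $R=2R_n+\varepsilon$. The claim follows because $I_n$ is nondecreasing and $17\sqrt I\le\gamma I+73/\gamma$ for all $\gamma>0$.

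(2) Fix $M>0$ and $0<\kappa<1/2$. It suffices to show that, for all large $n$ and all $u\in\Delta_n$ with $H_n(u)\le Mn$,
$$\mathbb P\big(T_n\ge t_n(u)-13\kappa\big)\ge\exp\big(-H_n(u)-4\kappa n\big).\tag{3.12}$$
Let $\nu$ be the measure on $(0,1)$ with $\nu([a,b))=Q(b)-Q(a)$. Let $b_u(v)=B_{n,k}$ for $u_{k-1}\le v<u_k$. Then
$$t_n(u')-t_n(u)=\int(b_{u'}-b_u)\,d\nu.\tag{3.13}$$
We construct a partition of $(0,1)$ into cells, not depending on $n$ or $u$, and then move the points of $u$ within their cells. Put $\lambda=(M+1)/\kappa$.

*Step 1: tail cells.* For $j\ge1$, let
$$L_j=\Big\lceil\kappa^{-1}j^2\big(1+\nu([2^{-j-1},1-2^{-j-1}])\big)\Big\rceil.$$
The moment assumption gives $L_j=O(2^{\gamma j})$ for every $\gamma>0$. Cut each of $[2^{-j-1},2^{-j})$ and $[1-2^{-j},1-2^{-j-1})$ into $L_j$ equal parts. In each of the two intervals, choose a part of least $\nu$-measure and call it a *gate*. Let $\alpha_j$ and $\beta_j$ be the midpoints of these two gates. The total $\nu$-measure of all these gates is at most $4\kappa$.

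The tail cells are $[\alpha_{j+1},\alpha_j)$ and $[\beta_j,\beta_{j+1})$ for $j\ge j_0$. For such a cell $C$, put
$$\ell_C=e2^{-j},\qquad z_C=2^{-j-3}/L_{j+1}.$$
Choose $j_0$ so large that $\sum\ell_C(\ell_C/z_C)^\lambda\le1/2$, where the sum is over the tail cells.

*Step 2: central cells.* Write $\alpha=\alpha_{j_0}$, $\beta=\beta_{j_0}$ and $L=L_{j_0}$. By the Lebesgue decomposition, there are a continuous function $\phi\ge0$ on $[\alpha,\beta]$ and a compact null set $N\subset[\alpha,\beta)$ such that $\nu-\phi\,dv$ has total variation less than $\kappa/2$ on $[\alpha,\beta)\setminus N$.

Cut $[\alpha,\beta)$ into equal pieces of small length $\delta$. Cut each piece into $L$ equal parts, and choose a part of least $\nu$-measure as a further gate. These gates have total $\nu$-measure at most $\kappa$. Their midpoints divide $[\alpha,\beta)$ into finitely many central cells, with lengths between $\delta/(2L)$ and $2\delta$.

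A central cell is *regular* if it misses $N$, and then we put $\ell_C=|C|$. All other cells, including the tail cells, are *exceptional*. For an exceptional central cell, put $\ell_C=2\delta$ and $z_C=\delta/(4L)$. There are $o(1/\delta)$ such cells, since $N$ is compact and null. We can therefore fix $\delta$ so small that the following statements hold.

* (a) $\sum_{C\text{ exceptional}}\ell_C(\ell_C/z_C)^\lambda\le1$.
* (b) In every exceptional cell, the two end intervals of length $z_C$ are disjoint and lie in gates.
* (c) There are constants $\phi_C\ge0$ such that the total variations of $\nu-\phi_C\,dv$ on the regular cells $C$ sum to at most $\kappa$.

Fix $\eta\in(0,\kappa]$ with $4\eta\sum_{C\text{ regular}}\phi_C|C|\le\kappa$. Below, the constants in $n^{O(1)}$ depend only on the partition and on $\eta$.

*Step 3: the cost of $u$.* Let $m_C$ be the number of $u_i$ in $C$. Put $\sigma_i=s_i$ if $u_i<\beta$, and $\sigma_i=s_{i+1}$ otherwise. Let $\Pi_C=\prod_{u_i\in C}(e\sigma_i)$. Distinct points receive distinct spacings, so (2.1) gives
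$$e^{-H_n(u)}\le e(n+1)\,n!\prod_C\Pi_C.\tag{3.14}$$
In a tail cell, the $\sigma_i$ sum to at most $\ell_C/e$. In a central cell, all but one of the corresponding intervals lie inside the cell. The arithmetic–geometric mean inequality and (2.1) give
$$\Pi_C\le\frac{\ell_C^{m_C}}{m_C!}\ \text{ for tail cells},\qquad\Pi_C\le n^{O(1)}\frac{\ell_C^{m_C}}{m_C!}\ \text{ for central cells}.\tag{3.15}$$
Let $\Sigma=\sum_{C\text{ exceptional}}m_C\log(\ell_C/z_C)$. By (3.14), (3.15), the multinomial theorem and (a),
$$e^{\lambda\Sigma-H_n(u)}\le n^{O(1)}\Big(\sum_{C\text{ regular}}|C|+\sum_{C\text{ exceptional}}\ell_C(\ell_C/z_C)^\lambda\Big)^n\le n^{O(1)}2^n.$$
Hence $\Sigma\le\kappa n$ for large $n$.

*Step 4: moving the points.* For each occupied cell we specify a set of ordered $m_C$-tuples in $C$, and denote its volume by $v_C$. Let $u'$ be any configuration formed from these tuples. On empty cells, $b_{u'}=b_u$.

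Let $C$ be exceptional. Its points cut it into $m_C+1$ gaps, which carry consecutive values of $B_{n,k}$. Choose a gap with the largest value. Put the points preceding it in the left end interval of (b), and the others in the right end interval. Then $b_{u'}\ge b_u$ on $C$ outside the gates, and
$$v_C\ge z_C^{m_C}/m_C!.\tag{3.16}$$
The exceptional cells together contribute at least $-10\kappa$ to (3.13).

Let $C$ be regular. Round the values $B_{n,k}$ to a fixed finite $\eta$-net of $[-1,1]$. Group the $m_C+1$ gaps by rounded value into $r$ nonempty classes. Suppose that class $j$ has $k_j$ gaps of total length $d_j$. We allow all tuples whose class totals satisfy
$$d_j'\ge\bar d_j:=(1-\eta)d_j+\eta|C|/(2r).$$
Then $\sum_j|d_j'-d_j|\le2\eta|C|$, so $\int_C(b_{u'}-b_u)\,dv\ge-4\eta|C|$. By (c), the regular cells together contribute at least $-3\kappa$ to (3.13). The Dirichlet integral gives
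$$v_C\ge\frac{(\eta|C|/2)^{r-1}}{(r-1)!}\prod_{j=1}^r\frac{\bar d_j^{\,k_j-1}}{(k_j-1)!}.$$
Let $k_j'$ be the number of gaps of class $j$ other than the first and last gaps of $C$. Then $|k_j'-(k_j-1)|\le1$ and $\Pi_C\le e\prod_j(ed_j/k_j')^{k_j'}$, where factors with $k_j'=0$ equal one. Since $r$ is bounded and the $\bar d_j$ are bounded away from zero, (2.1) gives
$$v_C\ge n^{-O(1)}(1-\eta)^{m_C}\Pi_C.\tag{3.17}$$

Every allowed configuration satisfies $t_n(u')\ge t_n(u)-13\kappa$. By (3.14)–(3.17), the set of allowed configurations has probability
$$n!\prod_Cv_C\ge n^{-O(1)}(1-\eta)^ne^{-H_n(u)-\Sigma}.$$
Since $1-\eta\ge e^{-2\kappa}$ and $\Sigma\le\kappa n$, this proves (3.12). □

For the uniform distribution and $x<\max_kB_{n,k}$, Lagrange duality gives
$$I_n(x)=\sup_{\lambda}\sum_{k=1}^{n+1}\log\big(1-\lambda(B_{n,k}-x)\big),$$
where $\lambda\ge0$ ranges over the values for which all logarithms are defined. This is the finite-$n$ form of the rate in [15, Theorem 3.3]. Theorem 3.3 above needs no differentiability assumption on a limiting cumulant function.

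## 4. SOME APPLICATIONS

### 4.1. Bounded scores and the Gini mean difference

Let $\mu$ be a probability measure on $\mathbb R$. Let $\psi:\mathbb R\times[0,1]\to\mathbb R$ be a bounded Borel function with $|\psi(t,a)-\psi(t,b)|\le|a-b|$. For distribution functions $G$, put
$$\Psi(G)=\int\psi(t,G(t))\,\mu(dt),\qquad K(x)=\inf\{\mathrm{KL}(G\,\|\,F):\Psi(G)\ge x\},$$
where KL is the Kullback–Leibler divergence. Let $F_n$ be the empirical distribution function. The set $\{\Psi\ge x\}$ need not be convex, and the sample space need not be finite. Nevertheless, Sanov's upper bound holds with an explicit factor after a shift of $2/n$.

**Proposition 4.1.** For every $F$, every $n\ge2$ and every $x$,
$$\mathbb P\big(\Psi(F_n)\ge x+2/n\big)\le30\sqrt n\,\log_2(2n)\,e^{-nK(x)}.$$

*Proof.* Up to an additive constant, $\Psi(F_n)$ has the form (1.1) with
$$h_i(y)=\int_{[y,\infty)}\big(\psi(t,i/n)-\psi(t,(i-1)/n)\big)\,\mu(dt).$$
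We absorb the constant into $h_1$. We may assume $x>\Psi(F)$, since otherwise $K(x)=0$. Then $\Psi(F_n)\le x+1$. By (3.8) with $\varepsilon=1/n$ and $R=1$, it suffices to prove
$$e^{-\tilde H_n(u)}\le4e^2e^{-nK(x)}\quad\text{whenever }t_n(u)\ge x+1/n.$$

Of the intervals $(u_{k-1},u_k)$, keep those with $2\le k\le n$, and keep an end interval if its length is at least $1/(n+1)$. Let $m\in\{n-1,n,n+1\}$ be the number kept. Let $G_0$ spread mass $1/m$ uniformly over each of them, and let $\mathsf U$ be the uniform distribution on $(0,1)$. Since $1+a\le2\max\{1,a\}$,
$$e^{-\tilde H_n(u)}\le4\Big(\frac{n+1}m\Big)^me^{-m\,\mathrm{KL}(G_0\|\mathsf U)}\le4e^2e^{-m\,\mathrm{KL}(G_0\|\mathsf U)}.$$
Put $G=G_0$ if $m\ge n$, and $G=(1-1/n)G_0+\mathsf U/n$ if $m=n-1$. By convexity, $n\,\mathrm{KL}(G\|\mathsf U)\le m\,\mathrm{KL}(G_0\|\mathsf U)$.

In every case, $|G-i/n|\le1/n$ on $[u_i,u_{i+1}]$ for $0\le i\le n$. Hence $\Psi(G\circ F)\ge t_n(u)-1/n\ge x$. Finally, $G\circ F$ and $F$ are the images of $G$ and $\mathsf U$ under $Q$. Therefore $\mathrm{KL}(G\|\mathsf U)\ge\mathrm{KL}(G\circ F\|F)\ge K(x)$. □

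Let $F$ be any distribution on $[0,1]$ and let $\mu$ be Lebesgue measure on $[0,1]$. The choice $\psi(t,a)=\int_a^1J$ gives $\Psi(F_n)=\int_0^1J(v)F_n^{-1}(v)\,dv$, for any measurable score with $|J|\le1$. The choice $\psi(t,a)=\pm a(1-a)$ gives
$$\Psi(F_n)=\pm\frac1{2n^2}\sum_{i,j}|X_i-X_j|.$$
Thus Proposition 4.1 bounds both tails of the Gini mean difference for every parent on $[0,1]$. The limiting rates for the uniform parent were found in [15, Proposition 4.6].

### 4.2. Alternating sums of order statistics

For even $n$, the length of the shortest perfect matching of the sample is
$$M_n=\sum_{i=1}^n(-1)^iX_{n,i}.$$
Here $B_{n,k}\in\{0,1\}$, and there is no score function.

**Proposition 4.2.** Let $F$ have a continuous positive density $f$ on $[0,1]$. For $1/2<x<1$, as $n\to\infty$ through even values,
$$\mathbb P(M_n\ge x)^{1/n}\to\rho(x):=\min_{\lambda\ge0}\Big\{\int_0^1\sqrt{f(t)^2+\lambda^2}\,dt-\lambda(2x-1)\Big\}.$$

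*Proof.* Put $q=Q'$ and $\omega=\sqrt{1+\lambda^2q^2}$. The integral in the statement equals $\int_0^1\omega$. The minimizing $\lambda$ solves $\int\lambda q^2/\omega=2x-1$, and for this value $\rho(x)=\int1/\omega>0$. The function $\rho$ is concave, hence continuous on $(1/2,1)$. By Theorem 3.3, it suffices to show that $I_n(x)/n\to-\log\rho(x)$ on this interval.

Suppose that $t_n(u)\ge x$, that is,
$$\sum_{k=1}^{n+1}(-1)^k\int_{u_{k-1}}^{u_k}q\ge2x-1.$$
Call the pair $(s_{2j-1},s_{2j})$ short if its sum is at most $\delta$. The number $m$ of short pairs is at least $n/2-1/\delta$. On short pairs, use the uniform continuity of $q$ and the inequality
$$2\sqrt{ss'}+a(s'-s)\le(s+s')\sqrt{1+a^2}.$$
On the rest of $(0,1)$, use $\lambda q\le\omega$. Summing, we get
$$\sum_{\text{short}}2\sqrt{s_{2j-1}s_{2j}}\le\rho(x)+\theta(\delta),$$
where $\theta(\delta)$ depends on neither $n$ nor $u$ and tends to zero with $\delta$. Hence $\prod_ks_k\le\big((\rho(x)+\theta(\delta))/(2m)\big)^{2m}$. This gives $\liminf I_n(x)/n\ge-\log\rho(x)$.

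Conversely, define $u$ by
$$\int_0^{u_{2j}}\frac{dv}{\omega(v)}=\frac{2j\rho(x)}{n+1},\qquad\frac{s_{2j}}{s_{2j-1}+s_{2j}}=\frac12\Big(1+\frac{\lambda q}\omega\Big)(u_{2j}).$$
Then $(n+1)\sqrt{s_{2j-1}s_{2j}}\to\rho(x)$ uniformly in $j$, the last spacing is of order $1/n$, and $t_n(u)\to x$. Thus $\limsup I_n(x')/n\le-\log\rho(x)$ for every $x'<x$. The continuity of $\rho$ completes the proof. □
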